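# Tight Bounds on Answer Set Chains in Consistency Restoring Prolog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phan proved that the answer sets of an acyclic, cr-independent, finite ground CR-Prolog program form an antichain. We determine how long a chain can be when acyclicity and cr-independence are relaxed. If abductive supports have at most $k$ rules and dependence among cr-literals has depth at most $d$, then the possible inclusion orders are exactly the finite posets of height at most $\binom{k+d}{d}$. If $t$ literals meet all paths between distinct cr-literals and supports have minimum cardinality, then the largest height is $\binom{t+2}{2}$ for acyclic programs, whereas cycles make it unbounded already at $t=1$. For inclusion-minimal supports, a minimum-cut formula gives the largest height on each acyclic dependency graph over atoms.

## 1 Introduction

In A-Prolog, a program describes the possible belief sets of an agent, called its answer sets. These always form an antichain under inclusion (Gelfond and Lifschitz 1991). Conversely, every finite antichain of finite sets of atoms arises from some program (Cholewiński and Truszczyński 1999, Theorem 2.4).

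CR-Prolog adds cr-rules, which are held in reserve against inconsistency (Balduccini and Gelfond 2003). Their heads are called cr-literals. A minimal set of cr-rules that restores consistency is an abductive support. Minimality may refer to inclusion, as in the original language, or to cardinality, as in the solver SPARC (Balai et al. 2013). Supports can be small even in large programs: the space shuttle instances of Balai et al. have more than 1200 cr-rules and supports of fewer than 9 rules.

With cr-rules, one answer set may properly contain another. Phan (2018, Theorem 3.3.12) ruled this out under three hypotheses: the dependency graph is acyclic, no cr-literal depends on a cr-literal (*cr-independence*), and supports have minimum cardinality. He asked for weaker conditions, and in particular whether acyclicity is needed.

This paper measures what is lost as these hypotheses are weakened. Our measure is the *height* of a program, the largest number of answer sets in a chain. The antichain property says that the height is at most 1. We know of no earlier work on larger heights. The extremal results of Cholewiński and Truszczyński concern the number of answer sets of A-Prolog programs. We prove three theorems, all for finite ground programs.

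First, let dependence among cr-literals have depth at most $d$, and let supports have at most $k$ rules. Under either notion of minimality, the height is at most $\binom{k+d}{d}$, even with cycles and disjunction. Acyclic nondisjunctive programs attain this bound, and they realize every finite poset that obeys it (Theorem 3.4.3). The case $k=0$ is the antichain property of A-Prolog. The case $d=0$ is Phan's theorem without acyclicity.

Second, suppose that at most $t$ literals suffice to meet all paths between distinct cr-literals. The largest heights are as follows (Theorem 3.5.4 and Example 3.6.3).

| Programs | Minimality | Largest height |
|---|---|---|
| acyclic | cardinality | $\binom{t+2}{2}$ |
| acyclic, no two cr-rules with the same head | inclusion | $2^{t+1}-1$ |
| acyclic | inclusion | unbounded if $t\ge1$ |
| arbitrary, supports of at most $k$ rules ($k\ge1$) | either | $t(k+1)+1$ |

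So acyclicity and minimum cardinality are both dispensable at $t=0$. At $t=1$ they jointly limit the height to 3, and dropping either one leaves no bound.

Third, fix an acyclic dependency graph over atoms, together with its cr-literals. For inclusion-minimal supports, the largest height is exactly one more than the size of a certain minimum cut. For cardinality-minimal supports, it lies between $\tau+1$ and $\binom{\tau+2}{2}$, where $\tau$ is the least possible $t$ (Theorem 3.6.2).

Section 2 fixes the terminology, and Section 3 contains the constructions and proofs.

## 2 Preliminaries

We mostly use the notation of Phan (2018). All programs are finite and ground, and there are no preferences among cr-rules.

### 2.1 Syntax

A **literal** is an atom or its classical negation. A **regular rule** $r$ is an expression

$$l_1 \text{ or } \dots \text{ or } l_a \leftarrow l_{a+1},\dots,l_m,\ \text{not } l_{m+1},\dots,\text{not } l_n.$$

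Its three groups of literals are $\mathrm{head}(r)$, $\mathrm{body}_+(r)$ and $\mathrm{body}_-(r)$. The rule is **nondisjunctive** if $a\le1$, and a **constraint** if $a=0$. In a body, a set $X$ stands for the list of its members, and $\text{not } X$ for the list of their default negations.

A **cr-rule** has one head literal, called a **cr-literal**, and the arrow $\stackrel{+}{\leftarrow}$. Replacing this arrow by $\leftarrow$ turns a cr-rule $r$ into its **application** $\alpha(r)$. We extend $\mathrm{head}$ and $\alpha$ to sets of rules.

A **program** $\Pi$ consists of a set $\Pi^{reg}$ of regular rules and a set $\Pi^{cr}$ of cr-rules. It is an **A-Prolog program** if $\Pi^{cr}=\emptyset$. For $R\subseteq\Pi^{cr}$, put $\Pi_R=\Pi^{reg}\cup\alpha(R)$. We call $\Pi$ **plain** if it is nondisjunctive, has no classical negation, and its cr-rules have empty bodies.

### 2.2 Semantics

A **context** is a set of literals with no complementary pair. A rule $r$ **fires** wrt (with respect to) a context $S$ if $\mathrm{body}_+(r)\subseteq S$ and $\mathrm{body}_-(r)\cap S=\emptyset$. The context **satisfies** $r$ if $r$ does not fire or $\mathrm{head}(r)$ meets $S$. The rule **supports** a literal $l$ wrt $S$ if it fires and $\mathrm{head}(r)\cap S=\{l\}$.

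The **reduct** $\Delta^S$ of an A-Prolog program $\Delta$ keeps the rules whose negative bodies miss $S$, and deletes those negative bodies. The context $S$ is an **answer set** of $\Delta$ if it satisfies $\Delta^S$ and no proper subset does. We call $\Delta$ **consistent** if it has an answer set.

Consider the sets $R\subseteq\Pi^{cr}$ for which $\Pi_R$ is consistent. Those minimal wrt inclusion are the **$\subseteq$-supports** of $\Pi$, and those of minimum cardinality are the **#-supports**. An answer set of $\Pi_R$ is then a **$\subseteq$-answer set**, respectively a **#-answer set**, of $\Pi$, with **corresponding support** $R$. Every #-support is a $\subseteq$-support.

The **height** of a poset is the largest number of elements in a chain. The **$\subseteq$-height** and **#-height** of $\Pi$ are the heights of its two families of answer sets under inclusion.

**Note 2.2.1 (Constraints).** Phan's syntax omits constraints. One may replace each constraint $\leftarrow \mathit{body}$ by $z\leftarrow \mathit{body},\text{not } z$, where $z$ is a fresh atom. This preserves supports and answer sets. It adds only one vertex, with no outgoing edges, to the dependency graph defined below.

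## 3 Results

### 3.1 Dependency Graphs

The **dependency graph** of $\Pi$ has the literals of $\Pi$ as vertices. For each regular rule or cr-rule $r$, it has an edge from every literal of $\mathrm{body}_+(r)$ to every literal of $\mathrm{head}(r)$. The program is **acyclic** if this graph is. Paths are directed and may consist of one vertex. A path is **inside** a set if the set contains all its vertices.

**Remark 3.1.1 (Answer Sets of Acyclic Programs).** A context $S$ is an answer set of an acyclic A-Prolog program iff $S$ satisfies the program and each literal of $S$ is supported wrt $S$ by one of its rules (Ben-Eliyahu and Dechter 1994, Theorem 2.7; see Phan 2018, Remark 3.1.1). Constraints do not affect this statement, since they only discard the answer sets that violate them.

**Definition 3.1.2 (Measures of CR-Dependence).** A **cr-path** is a path from a cr-literal to a different cr-literal.

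1. The **cr-depth** is the largest $d$ for which there are distinct cr-literals $c_0,\dots,c_d$ with a path from each to the next. It is 0 if there are no cr-literals.
2. The **cr-distance** $\tau$ is the least size of a set of literals that meets every cr-path. Endpoints may be used.
3. The **cr-cut number** $\mu$ is the least size of a set of literals that meets every cr-path in a vertex other than its last.

These measures depend only on the graph and the set of cr-literals. Each is 0 exactly when there is no cr-path, as in every cr-independent program.

### 3.2 Abductive Supports

The first three lemmas allow arbitrary cycles and disjunction.

**Lemma 3.2.1 (Heads of a Support).** If $S$ is a $\subseteq$-answer set with corresponding support $R$, then $\mathrm{head}(R)\subseteq S$.

*Proof.* Suppose the head of $r\in R$ is outside $S$. Then $\alpha(r)$ does not fire wrt $S$. So it is either absent from the reduct or satisfied there by every subset of $S$. Hence $S$ is an answer set of $\Pi_{R\setminus\{r\}}$, contrary to the minimality of $R$. ∎

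The next two lemmas take over the roles of Phan's Lemmas 3.3.8 and 3.3.10, which assume head-cycle-freedom and acyclicity, respectively.

**Lemma 3.2.2 (Origin of New Literals).** Let $S\subsetneq S'$, where $S$ satisfies $\Pi^{reg}$ and $S'$ is an answer set of $\Pi_{R'}$. Then every literal of $S'\setminus S$ is reached from $\mathrm{head}(R')$ by a path inside $S'\setminus S$. In particular, $\mathrm{head}(R')$ meets $S'\setminus S$.

*Proof.* Let $Y$ be the set of literals reached in this way. By the minimality of $S'$, it suffices to show that $S\cup Y$ satisfies $(\Pi_{R'})^{S'}$.

Take $r\in\Pi_{R'}$ with $\mathrm{body}_-(r)\cap S'=\emptyset$ and $\mathrm{body}_+(r)\subseteq S\cup Y$. It fires wrt $S'$, so its head contains some $l\in S'$. We may assume $l\notin S$.

1. If $r\in\alpha(R')$, or if $\mathrm{body}_+(r)$ meets $Y$, then $l\in Y$.
2. Otherwise $r$ lies in $\Pi^{reg}$ and fires wrt $S$, so its head meets $S$. ∎

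**Lemma 3.2.3 (Answer Set Inclusion & CR-Path).** If $S\subsetneq S'$ are $\subseteq$-answer sets, then some cr-path inside $S'$ leads from $S'\setminus S$ to $S$.

*Proof.* Let $R$ and $R'$ be corresponding supports. By Lemma 3.2.1, $\mathrm{head}(R)\subseteq S$. Let $U$ consist of the literals from which a path inside $S'$ leads to $\mathrm{head}(R)$. Thus $\mathrm{head}(R)\subseteq U\subseteq S'$.

If $U$ meets $S'\setminus S$, then Lemma 3.2.2 gives a walk inside $S'$ from a cr-literal of $S'\setminus S$ to $\mathrm{head}(R)$. This walk contains the required cr-path.

So assume $U\subseteq S$, and let $R''$ consist of the rules of $R'$ with heads in $U$. By Lemma 3.2.2, $R''\subsetneq R'$. We contradict the minimality of $R'$ by showing that $S$ is an answer set of $\Pi_{R''}$.

1. The context $S$ satisfies $\Pi_{R''}$, since it satisfies $\Pi^{reg}$ and contains $\mathrm{head}(R'')$.
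2. Let $M\subseteq S$ satisfy $(\Pi_{R''})^S$, and put $M'=(M\cap U)\cup(S'\setminus U)$. We claim that $M'$ satisfies $(\Pi_{R'})^{S'}$. Take $r\in\Pi_{R'}$ with $\mathrm{body}_-(r)\cap S'=\emptyset$ and $\mathrm{body}_+(r)\subseteq M'$. It fires wrt $S'$, so its head meets $S'$.
   - If its head meets $S'\setminus U$, then it meets $M'$.
   - Otherwise $\emptyset\ne\mathrm{head}(r)\cap S'\subseteq U$. Then $r\in\Pi_{R''}$. Also $\mathrm{body}_+(r)\subseteq U$ by the definition of $U$, so $\mathrm{body}_+(r)\subseteq M$. As $\mathrm{body}_-(r)$ misses $S$, some head literal of $r$ lies in $M$. This literal is in $S'$, hence in $U$, hence in $M'$.
3. The minimality of $S'$ gives $M'=S'$. Therefore $\mathrm{head}(R)\subseteq U\subseteq M$.
4. Now $M$ satisfies $(\Pi_R)^S$, so $M=S$. ∎

For a context $S$, let $B(S)$ be the set of its literals that no rule of $\Pi^{reg}$ supports wrt $S$. Given $S\subsetneq S'$, call $l\in B(S)$ **exposed** if some cr-path ends at $l$ and has all its other vertices in $S'\setminus S$. Part 1 of the next lemma is a variant of Phan's Lemmas 3.2.3 and 3.2.4.

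**Lemma 3.2.4 (Supports of Acyclic Programs).** Let $\Pi$ be acyclic, and let $S$ be a $\subseteq$-answer set with corresponding support $R$.

1. We have $\mathrm{head}(R)=B(S)$ and $|R|=|B(S)|$.
2. If $S'\supsetneq S$ is a $\subseteq$-answer set, then every literal of $B(S)\setminus B(S')$ is exposed.
3. For every such $S'$, at least one literal of $B(S)$ is exposed.

*Proof.*

1. By Remark 3.1.1, for each $l\in B(S)$ we can choose a rule of $R$ whose application supports $l$. Let $R_0$ be the set of chosen rules. By the same remark, $S$ is an answer set of $\Pi_{R_0}$. Hence $R_0=R$.
2. Let $R'$ correspond to $S'$, and let $l\in B(S)$ be unexposed. By part 1, $l$ is a cr-literal. By Lemma 3.2.2, no edge leads from $S'\setminus S$ to $l$. So any rule of $\Pi_{R'}$ that supports $l$ wrt $S'$ has its positive body in $S$, and therefore supports $l$ wrt $S$ as well. Such a rule is not in $\Pi^{reg}$. Thus $l\in B(S')$.
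3. Suppose no literal of $B(S)$ is exposed. The preceding argument gives, for each $l\in B(S)$, a rule of $R'$ whose application supports $l$ wrt $S$. Let $R''$ be the set of these rules. By Remark 3.1.1, $S$ is an answer set of $\Pi_{R''}$. But $R''\subsetneq R'$ by Lemma 3.2.2, a contradiction. ∎

### 3.3 Ladders

Most of our lower bounds come from one construction.

**Definition 3.3.1 (Ladder).** Let $\Delta$ be a nondisjunctive A-Prolog program without constraints over a finite set $V$ of atoms, and let $C\subseteq V$. A **ladder** of length $N$ for $(\Delta,C)$ is a chain $L_1\subsetneq\dots\subsetneq L_N\subseteq V$, with **bases** $B_i\subseteq C\cap L_i$, such that:

1. for each $X\subseteq C\cap L_i$, the set $L_i$ is an answer set of $\Delta\cup\{x\leftarrow\ :x\in X\}$ iff $B_i\subseteq X$;
2. no base is a proper subset of another.

The ladder is **uniform** if all bases have the same size.

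Equal sizes imply criterion 2. If $\Delta$ is acyclic, $C=V$, and $L_i$ satisfies $\Delta$, then by Remark 3.1.1 criterion 1 holds when $B_i$ is the set of atoms of $L_i$ that $\Delta$ does not support wrt $L_i$.

**Lemma 3.3.2 (Poset Realization).** Let $(\Delta,C)$ have a ladder of length $N$, and let $P$ be a finite nonempty poset of height at most $N$. Then there is a plain program $\Pi$, whose set of cr-literals is $C$, such that:

1. its $\subseteq$-answer sets, ordered by inclusion, are isomorphic to $P$;
2. each $\subseteq$-support has the form $\{c\stackrel{+}{\leftarrow}\ :c\in B_i\}$;
3. every edge of its dependency graph comes from $\Delta$ or enters a new atom with no outgoing edges.

If the ladder is uniform, then the #-supports and $\subseteq$-supports of $\Pi$ coincide.

*Proof.* For $p\in P$, let $\rho(p)\in\{1,\dots,N\}$ be the size of a longest chain with top $p$. Take new atoms $y_p$, and put

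$$W=V\cup\{y_p:p\in P\},\qquad S_p=L_{\rho(p)}\cup\{y_q:q\le p\}.$$

Then $S_p\subseteq S_{p'}$ iff $p\le p'$. Let $\Pi$ consist of $\Delta$ and the rules

$$
\begin{aligned}
&c\stackrel{+}{\leftarrow}. && (c\in C)\\
&y_q\leftarrow L_{\rho(p)},\ \text{not }\{y_s:s\not\le p\}. && (q\le p)\\
&\leftarrow Z,\ \text{not }(W\setminus Z). && (Z\subseteq W,\ Z\ne S_p\text{ for all }p)
\end{aligned}
$$

Claim 3 is clear. The constraints exclude every set other than the $S_p$. A rule of the second kind with index $p'$ fires wrt $S_p$ iff $\rho(p')\le\rho(p)$ and $p\le p'$, that is, iff $p'=p$.

The new atoms do not occur in $\Delta$. Hence $S_p$ is an answer set of $\Pi_R$ iff $L_{\rho(p)}$ is an answer set of $\Delta\cup\alpha(R)$. By criterion 1, this means

$$B_{\rho(p)}\subseteq\mathrm{head}(R)\subseteq L_{\rho(p)}.$$

By criterion 2, the $\subseteq$-supports are exactly the sets $R$ with $\mathrm{head}(R)=B_{\rho(p)}$ for some $p$. So the $\subseteq$-answer sets are exactly the $S_p$. In the uniform case, all these supports have the same size. ∎

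By claim 3, the construction preserves acyclicity, cr-depth and cr-distance. The empty poset needs no ladder: the program $z\leftarrow\text{not } z$ realizes it.

### 3.4 Height & CR-Depth

**Lemma 3.4.1 (Binomial Upper Bound).** Let $\Pi$ have cr-depth at most $d$. Let $S_0\subsetneq\dots\subsetneq S_h$ be $\subseteq$-answer sets with corresponding supports $R_0,\dots,R_h$, each of at most $k$ rules. Then $h+1\le\binom{k+d}{d}$.

*Proof.* For a cr-literal $c\in S_h$, let its *birth* $b(c)$ be the least $i$ with $c\in S_i$. Write $c\succeq c'$ if $b(c)\ge b(c')$ and a path leads from $c$ to $c'$. This is a preorder. Its equivalence classes form a poset, and $b$ is constant on each class.

The *rank* of a class $K$ is the largest $m$ for which there are classes $K=K_0\succ\dots\succ K_m$. Representatives of these classes are distinct cr-literals, so ranks are at most $d$.

For $0\le j\le h$, let $A_j$ be the set of maximal elements of $\{K:1\le b(K)\le j\}$. Let $n_j(i)$ count the classes of rank $i$ in $A_j$, and put

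$$v_j=\bigl(n_j(d),\,n_j(d-1),\dots,n_j(1)\bigr).$$

1. *The entries of $v_j$ sum to at most $k$.* Let $c\in K\in A_j$. Apply Lemma 3.2.2 to $S_{b(c)-1}\subsetneq S_j$. It gives $c'\in\mathrm{head}(R_j)$ with $b(c)\le b(c')\le j$ and a path from $c'$ to $c$. Since $K$ is maximal, $c'\in K$. So every class of $A_j$ meets $\mathrm{head}(R_j)$, and $|A_j|\le k$.

2. *For $j\ge1$, the vector $v_j$ exceeds $v_{j-1}$ lexicographically.* By Lemma 3.2.3, some class born at $j$ lies strictly above a class born earlier. So the largest rank $m$ of a class born at $j$ satisfies $m\ge1$.
   - A class of rank $m$ born at $j$ belongs to $A_j$, and not to $A_{j-1}$. Indeed, a class strictly above it with birth at most $j$ would have birth $j$ and rank greater than $m$.
   - Every class of $A_{j-1}$ with rank at least $m$ stays in $A_j$. Again, a class strictly above it with birth at most $j$ would have birth $j$ and rank greater than $m$.

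   Hence $n_j(i)\ge n_{j-1}(i)$ for all $i\ge m$, strictly for $i=m$.

Thus $v_0,\dots,v_h$ are distinct vectors of $d$ nonnegative integers with sum at most $k$. There are $\binom{k+d}{d}$ such vectors. ∎

**Example 3.4.2 (A Binomial Ladder).** A *word* is a nonincreasing sequence over $\{0,\dots,d\}$. Take an atom $a_u$ for each word $u$ with $1\le|u|\le k$, and let $C=V$ be the set of these atoms. Let $\Delta$ contain the rule

$$a_{pyq}\leftarrow a_{px}.$$

whenever both atoms exist, where $y<x$ are letters and $p,q$ are possibly empty words. The last letter strictly decreases along every edge. So the graph is acyclic and has cr-depth at most $d$.

Write $w|_n$ for the prefix of $w$ of length $n$, and compare words of equal length lexicographically. For each of the $\binom{k+d}{d}$ words $w$ of length $k$, put

$$L_w=\{a_u: u\le w|_{|u|}\}.$$

These sets increase strictly with $w$, as the atoms $a_w$ witness. We make two observations.

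1. If $a_{px}\in L_w$ and $y<x$, then $pyq<w|_{|pyq|}$. So the head of a firing rule lies in $L_w$, and its index is not a prefix of $w$.
2. If $a_u\in L_w$ and $u$ is not a prefix of $w$, consider the first position where $u$ and $w$ differ. It gives $u=pyq$ and a prefix $px$ of $w$ with $y<x$. So $a_u$ is supported.

Thus $L_w$ satisfies $\Delta$, and its unsupported atoms are indexed by the $k$ nonempty prefixes of $w$. We obtain a uniform ladder of length $\binom{k+d}{d}$ with bases of size $k$. For $k=d=1$, it is essentially Phan's Example 2.2.3.

**Theorem 3.4.3 (Inclusion Orders at Bounded CR-Depth).** Let $k,d\ge0$, and fix either notion of support. The following are equivalent for a finite poset $P$.

1. The poset $P$ is isomorphic to the family of answer sets of a program with cr-depth at most $d$ whose supports have at most $k$ rules.
2. The height of $P$ is at most $\binom{k+d}{d}$.

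The program can be chosen plain and acyclic.

*Proof.* Lemma 3.4.1 gives $1\Rightarrow2$ for both notions, since #-supports are $\subseteq$-supports. For $2\Rightarrow1$, apply Lemma 3.3.2 to Example 3.4.2. ∎

At $d=0$ the bound is 1 for every $k$. So cr-independence alone gives the antichain property, as Phan suspected.

### 3.5 Height & CR-Distance

We next seek bounds that do not involve the size of supports. Here acyclicity matters.

**Lemma 3.5.1 (Phases of a Chain).** Let $T$ meet every cr-path of $\Pi$. In a chain of $\subseteq$-answer sets, let *phase $j$* consist of the members $S$ with $|S\cap T|=j$.

1. If $\Pi$ is acyclic and the members are #-answer sets, then phase $j$ has at most $j+1$ members.
2. If $\Pi$ is acyclic and no two cr-rules share a head, then phase $j$ has at most $2^j$ members.
3. If each member has a corresponding support of at most $k$ rules, then phase 0 has at most one member, and every other phase has at most $k+1$.

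*Proof.* All members of a phase have the same intersection with $T$.

First let $\Pi$ be acyclic, and take $S\subsetneq S'$ in phase $j$, with supports $R$ and $R'$. Since $S'\setminus S$ misses $T$, every exposed literal belongs to $T$. Also, $B(S')=\mathrm{head}(R')$ meets $S'\setminus S$ by Lemma 3.2.2. Lemma 3.2.4 therefore gives

$$B(S)\setminus T\ \subsetneq\ B(S')\setminus T. \tag{$*$}$$

1. For #-supports, $|B(S)|=|R|=|R'|=|B(S')|$. By $(*)$, the number $|B(S)\cap T|$ strictly decreases along the phase. It lies in $\{0,\dots,j\}$.
2. If $B(S)\cap T=B(S')\cap T$, then $(*)$ gives $\mathrm{head}(R)\subsetneq\mathrm{head}(R')$. Heads determine cr-rules, so $R\subsetneq R'$, which is impossible. Hence the sets $B(S)\cap T$ are distinct subsets of one $j$-element set.
3. Now let $\Pi$ be arbitrary. By Lemma 3.2.3, every member but the smallest contains a cr-path and so meets $T$. This settles phase 0.

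   Let $S_0\subsetneq\dots\subsetneq S_m$ be any phase, and let $R_m$ correspond to $S_m$, with $|R_m|\le k$. By Lemma 3.2.2, each $S_i\setminus S_{i-1}$ contains a cr-literal $c_i$. The same lemma gives a path from $\mathrm{head}(R_m)$ to $c_i$ inside $S_m\setminus S_0$. This path misses $T$, so it is not a cr-path and must start at $c_i$. Thus $c_1,\dots,c_m\in\mathrm{head}(R_m)$, and $m\le k$. ∎

The next two examples fill all phases simultaneously.

**Example 3.5.2 (Two Acyclic Ladders).** Take atoms $g_1,\dots,g_t$, and put $T_j=\{g_1,\dots,g_j\}$. For each $0\le j\le t$, we will choose a set $E_j$ of fresh atoms and a list $D_{j,0},\dots,D_{j,m_j}$ of subsets of $T_j$ with $D_{j,0}=T_j$. Take further fresh atoms $c_{j,1},\dots,c_{j,m_j}$, and put

$$
\begin{aligned}
V_j&=E_j\cup\{c_{j,1},\dots,c_{j,m_j}\},\qquad C=V=T_t\cup V_0\cup\dots\cup V_t,\\
L_{j,i}&=T_j\cup V_0\cup\dots\cup V_{j-1}\cup E_j\cup\{c_{j,1},\dots,c_{j,i}\}\qquad(0\le i\le m_j).
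\end{aligned}
$$

The sets $L_{j,i}$ increase strictly in the lexicographic order of $(j,i)$. Let $\Delta$ consist of

$$
\begin{aligned}
&v\leftarrow g_j. && (1\le j\le t,\ v\in V_{j-1})\\
&g\leftarrow c_{j,i},\ \text{not }(V\setminus L_{j,i}). && (1\le i\le m_j,\ g\in T_j\setminus D_{j,i})
\end{aligned}
$$

Give $g_j$ the weight $2j-1$, and give the atoms of $V_j$ the weight $2j$. Weights decrease along edges, so $\Delta$ is acyclic. Every edge has an endpoint in $T_t$, so the cr-distance is at most $t$.

A rule of the second kind fires wrt $L_{j',i'}$ iff $c_{j,i}\in L_{j',i'}\subseteq L_{j,i}$, that is, iff $(j',i')=(j,i)$. Hence $L_{j,i}$ satisfies $\Delta$, and its set of unsupported atoms is

$$B_{j,i}=E_j\cup\{c_{j,1},\dots,c_{j,i}\}\cup D_{j,i}.$$

We make the choices in two ways.

1. Take $m_j=j$, $D_{j,i}=T_{j-i}$ and $|E_j|=t-j$. All bases have size $t$. This is a uniform ladder of length $\sum_{j=0}^t(j+1)=\binom{t+2}{2}$.
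2. Take $|E_j|=1$, and list each of the $2^j$ subsets of $T_j$ once, in order of nonincreasing size. Bases with different $j$ are incomparable because of the sets $E_j$. For $i<i'$, the bases $B_{j,i}$ and $B_{j,i'}$ are incomparable because $c_{j,i'}\notin B_{j,i}$ and $D_{j,i}\not\subseteq D_{j,i'}$. This is a ladder of length $\sum_{j=0}^t2^j=2^{t+1}-1$.

**Example 3.5.3 (A Cyclic Ladder).** Let $k\ge1$. Take atoms $c_{j,s}$ for $0\le j\le t$, and atoms $a_{j,s}$ and $g_j$ for $1\le j\le t$, where $1\le s\le k$. Call $j$ the *level* of these atoms. Let $C$ contain all of them except the $g_j$. For $1\le j\le t$ and $0\le i\le k$, put

$$B_{j,i}=\{c_{j,1},\dots,c_{j,i},\ a_{j,i+1},\dots,a_{j,k}\}.$$

Let $\Delta$ consist of the following rules, for all such $j$, $i$ and $s$:

$$g_j\leftarrow B_{j,i}.\qquad a_{j,s}\leftarrow g_j.\qquad c_{j-1,s}\leftarrow g_j.$$

Every edge has some $g_j$ as an endpoint, so the cr-distance is at most $t$. There is no negation, so the answer set of $\Delta$ with facts $X$ is the closure of $X$ under these rules.

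The chain starts with $L_0=\{c_{0,1},\dots,c_{0,k}\}$. No rule fires wrt this set, so it is its own base. The chain continues, in lexicographic order, with the sets $L_{j,i}$. Here $L_{j,i}$ consists of all atoms of level below $j$, together with $g_j$, all $a_{j,s}$, and $c_{j,1},\dots,c_{j,i}$. We check that $B_{j,i}$ is a base for $L_{j,i}$.

1. The set $L_{j,i}$ is closed under the rules. From $B_{j,i}$ we derive $g_j$, then all $a_{j,s}$ and $c_{j-1,s}$, then $g_{j-1}$ if $j>1$, and so on. So every $X$ with $B_{j,i}\subseteq X\subseteq L_{j,i}$ has closure $L_{j,i}$.
2. Conversely, let $X\subseteq C\cap L_{j,i}$ have closure $L_{j,i}$. No atom of level above $j$ is derived, so $c_{j,1},\dots,c_{j,i}\in X$. Until $g_j$ is derived, the only available atoms of level $j$ are those of $X$. Hence $X$ contains some $B_{j,i'}$, and necessarily $i'\le i$. So $a_{j,i+1},\dots,a_{j,k}\in X$ too.

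This is a uniform ladder of length $t(k+1)+1$ with bases of size $k$.

**Theorem 3.5.4 (Inclusion Orders at Bounded CR-Distance).** Let $t\ge0$, and consider programs with cr-distance at most $t$. In each setting below, the inclusion orders of their answer sets are, up to isomorphism, exactly the finite posets of height at most $N$.

1. For #-answer sets of acyclic programs, $N=\binom{t+2}{2}$.
2. For $\subseteq$-answer sets of acyclic programs in which no two cr-rules share a head, $N=2^{t+1}-1$.
3. For either notion of support, and arbitrary programs whose supports have at most $k$ rules, where $k\ge1$, $N=t(k+1)+1$.

Plain programs suffice in all three settings.

*Proof.* For the upper bounds, choose $T$ with $|T|\le t$ and sum the bounds of Lemma 3.5.1 over all phases. For the realizations, apply Lemma 3.3.2 to the two ladders of Example 3.5.2 and to the ladder of Example 3.5.3. ∎

Plain programs are nondisjunctive and hence head-cycle-free. So part 3 also shows that, for $t\ge1$, head-cycle-freedom cannot replace acyclicity in part 1, whatever function of $t$ is used as the bound.

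### 3.6 Height on a Fixed Dependency Graph

So far we have chosen the graphs ourselves. We now prove lower bounds for every acyclic graph over atoms.

Let $G$ be a finite acyclic digraph whose vertices are atoms, and let $C$ be a set of its vertices. A program has **type** $(G,C)$ if its dependency graph is $G$ and its set of cr-literals is $C$. A **link** is a cr-path with no interior vertex in $C$. Every cr-path begins with a link.

We use Menger's theorem in the following form (Schrijver 2003, Theorem 9.1). For vertex sets $A$ and $Z$ of a finite digraph, the maximum number of pairwise vertex-disjoint paths from $A$ to $Z$ equals the minimum size of a vertex set meeting all such paths.

**Lemma 3.6.1 (Disjoint Links).** Let $(G,C)$ have cr-distance $\tau$ and cr-cut number $\mu$.

1. There are $\tau$ links with distinct first vertices, distinct last vertices, and disjoint interiors.
2. There are $\mu$ links that become pairwise disjoint when each loses its last vertex.

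*Proof.* Split each $c\in C$ into a vertex $c^{out}$, which keeps the outgoing edges, and a vertex $c^{in}$, which keeps the incoming edges. Since $G$ is acyclic, the paths from out-copies to in-copies correspond exactly to the links.

1. A set meeting all these paths projects to a set meeting every cr-path of $G$. So it has at least $\tau$ elements. Apply Menger's theorem.
2. Let $Z$ be the set of vertices with an edge to an in-copy. The paths from out-copies to $Z$ are the links with their last vertices removed. A set meeting all of them has at least $\mu$ elements. Apply Menger's theorem, and extend each resulting path by one edge to an in-copy. ∎

**Theorem 3.6.2 (Largest Height of an Acyclic Type).** Let $G$ be a finite acyclic digraph over atoms, and let $(G,C)$ have cr-distance $\tau$ and cr-cut number $\mu$. Among programs of type $(G,C)$, with constraints allowed:

1. the largest $\subseteq$-height is exactly $\mu+1$;
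2. the largest #-height is at least $\tau+1$ and at most $\min\{\mu+1,\binom{\tau+2}{2}\}$.

*Proof.* Fix a set of $\mu$ vertices that meets every cr-path before its last vertex. By Lemma 3.2.4(3), each step of a chain of $\subseteq$-answer sets adds a vertex of this set. So both heights are at most $\mu+1$. The other upper bound is Theorem 3.5.4(1).

Both lower-bound programs contain $c\stackrel{+}{\leftarrow}$ for each $c\in C$. They also contain $v\leftarrow u,\text{not } u$ for each edge $(u,v)$ of $G$, and $\leftarrow v,\text{not } v$ for each vertex $v$. The rules of these last two kinds never fire. They only ensure that the type is $(G,C)$.

*Lower bound in part 1.* Take links $Q_1,\dots,Q_\mu$ from Lemma 3.6.1(2). Let $Q_i$ have first vertex $s_i$ and last edge $(u_i,e_i)$. Number the links in reverse topological order of their first vertices, so that $e_i=s_j$ implies $j<i$. Identifying a link with its vertex set, put

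$$S_0=\{e_1,\dots,e_\mu\}\setminus\{s_1,\dots,s_\mu\},\qquad S_i=S_{i-1}\cup Q_i.$$

Then $e_i\in S_{i-1}$ and $S_i\setminus S_{i-1}=Q_i\setminus\{e_i\}$. Add the following to the program:

- the rule $v\leftarrow u$ for each edge $(u,v)$ of each $Q_i$, other than its last edge;
- the cr-rule $e_i\stackrel{+}{\leftarrow}u_i$ for each $i$;
- constraints excluding all sets of vertices other than $S_0,\dots,S_\mu$, as in Lemma 3.3.2.

Let $R_i$ contain one cr-rule for each $c\in C\cap S_i$. This rule is $e_j\stackrel{+}{\leftarrow}u_j$ for the largest $j\le i$ with $e_j=c$, or $c\stackrel{+}{\leftarrow}$ if there is no such $j$. The set $S_i$ satisfies $\Pi_{R_i}$, and all its atoms are supported. By Remark 3.1.1, it is an answer set of $\Pi_{R_i}$.

To see that $R_i$ is minimal, let $R\subseteq R_i$ and let $\Pi_R$ have an answer set, necessarily some $S_m$. No rule of $\Pi^{reg}$ with head in $C$ ever fires. So each atom of $C\cap S_m$ is supported by the application of a rule of $R$.

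1. If $m>i$, then $s_m\in S_m$ has no rule in $R_i$, a contradiction.
2. If $m<i$, consider $e_{m+1}\in S_m$. Its rule in $R_i$ has body $u_j$ for some $j\ge m+1$. But $u_j\notin S_m$, a contradiction.
3. So $m=i$. Then every rule of $R_i$ is needed, and $R=R_i$.

Hence $S_0\subsetneq\dots\subsetneq S_\mu$ are $\subseteq$-answer sets.

*Lower bound in part 2.* Take the links of Lemma 3.6.1(1). Their union is acyclic, with all in-degrees and out-degrees at most 1. So it consists of disjoint paths $F_1,\dots,F_n$, which together contain $\tau+n$ vertices of $C$. Add the rule $v\leftarrow u$ for each edge $(u,v)$ of these paths. Add the constraint $\leftarrow\text{not } e$ for the last vertex $e$ of each path.

Now $\Pi_R$ is consistent iff $\mathrm{head}(R)$ meets every $F_i$. So the #-supports are the choices of one cr-literal on each $F_i$. The corresponding answer set consists of the final segments that start at the chosen literals. Begin by choosing the last vertices, and repeatedly move one choice back to the preceding cr-literal on its path. This can be done $\tau$ times, and each move enlarges the answer set. ∎

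In particular, a class of acyclic types over atoms guarantees bounded #-height iff its cr-distance is bounded. It guarantees bounded $\subseteq$-height iff its cr-cut number is bounded.

**Example 3.6.3 (Extreme Types).**

1. Let $G$ consist of $t$ disjoint edges, with all vertices in $C$. Then $\tau=\mu=t$, and the largest #-height is $\tau+1$. Theorem 3.5.4(1) supplies types where it is $\binom{\tau+2}{2}$. So neither bound in terms of $\tau$ can be improved.
2. Let $G$ consist of the edges $(c_1,e),\dots,(c_m,e)$, where $m\ge1$, with all vertices in $C$. Then $\tau=1$ and $\mu=m$. Every program of this type has #-height at most 3, but one has $\subseteq$-height $m+1$. So the restriction on heads in Theorem 3.5.4(2) cannot be dropped.

## 4 Conclusion

Phan's theorem is the boundary case of several exact bounds on the height of a finite ground program. Support size $k$ and cr-depth $d$ allow height $\binom{k+d}{d}$, and they impose no other restriction on the inclusion order. Cr-distance $t$ allows height $\binom{t+2}{2}$ when the program is acyclic and supports have minimum cardinality. Without either one of these two hypotheses, cr-distance 1 already allows arbitrarily long chains.

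Two questions remain. For a given acyclic type, we have located the largest #-height only within the range of Theorem 3.6.2(2), and we do not know whether it can be computed in polynomial time. For cyclic types, we have no exact formula under either notion of support.

## 5 Acknowledgment

Besides the debts to Phan noted above, several ideas come from elsewhere. The gluing of models in Lemma 3.2.3 is a splitting argument in the style of Lifschitz and Turner (1994). The counting scheme of Example 3.4.2 also underlies the binomial transform of Bentley and Saxe (1980) for data structures. Cr-distance follows the idea of deletion backdoors, developed for answer set programs by Fichte and Szeider (2015). Asking what holds for all programs with a given dependency structure follows Papadimitriou and Yannakakis (1997).
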